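\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fid}{\mathbf{fid}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Plug-and-Play with Learned Proximal Networks Converges for a Simple
Reason: Sorting the Steps by Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pritchard and Parhi showed that Plug-and-Play proximal gradient descent
converges when the denoiser is a Learned Proximal Network (LPN), whatever its
weights. Their proof invokes one abstract convergence theorem for exact steps
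and another for inexact steps. We give a short proof from first principles that
covers both. The Kurdyka--\L ojasiewicz inequality at a single point bounds the
sum of squares of the nearby steps that fall below a threshold, and integrating
over the threshold bounds their total length. The convergence theorem and its
averaged and scaled variants follow at full strength. For the scaled method, any
non-increasing summable sequence of tolerances is allowed.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a linear inverse problem, one observes a noisy version $y$ of $Ax$ and wishes
to estimate the signal $x\in\R^n$. A standard approach is to minimize a
\emph{regularized objective}
\begin{equation}
  F(x)\coloneqq\eta\,\fid(x)+\varphi(x).
\end{equation}
Here the \emph{data-fidelity term} $\fid$, such as $\frac12\|Ax-y\|^2$, measures
agreement with the data, the \emph{regularizer} $\varphi$ encodes a prior, and
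$\eta>0$ is a weight.

\subsection{Plug-and-Play Methods}
Proximal gradient descent (PGD) alternates a gradient step on $\fid$ with the
proximal operator of $\varphi$. Plug-and-Play methods~\cite{VBW} put a denoiser
$D$ in place of that operator, and in general no objective survives the
substitution. The Learned Proximal Networks of Fang, Buchanan, and
Sulam~\cite{FBS} avoid this loss. An LPN is a gradient or subgradient of a convex
network, and is therefore a proximal operator~\cite{GN}.

The main convergence result of Pritchard and Parhi~\cite[Proposition~4.4]{PP}
concerns PGD with an arbitrary LPN, including one with a nonsmooth activation.
The objective values decrease to a limit and the steps are square summable. If
$F$ has the Kurdyka--\L ojasiewicz (KL) property, the iterates have finite length
and tend to a critical point. They extend this to averaged LPNs and to an inexact
method for scaled regularizers~\cite[Corollary~4.6, Proposition~4.7]{PP}, and
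they verify the KL property for the usual activations~\cite[Proposition~3.4]{PP}.
In this work, we reprove these four statements.

\subsection{Existing Methods}\label{sec:existing}
The difficult step is the passage from square-summable to summable steps. For
exact iterations, \cite{PP} takes it from Attouch, Bolte, and
Svaiter~\cite[Theorem~2.9]{ABS}. The proofs of such results that we know all
telescope a concave function of the objective gap along consecutive iterates. The
KL inequality is local, so they must also ensure that it applies along the
trajectory. One way is to trap the sequence in a ball by induction~\cite{ABS}.
Another is to study the set of cluster points and build a KL inequality that is
uniform near it~\cite{BST}. Lewis and Tian~\cite[Theorems~5.4 and~6.5]{LT} give a
particularly concise account of the second way. In both, the case of a vanishing
gap is treated separately, and a recursion between successive steps is resolved.

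The recursion disappears if the gradient at an iterate is controlled by the step
that \emph{leaves} it, as in the strong descent condition of Absil, Mahony, and
Andrews~\cite{AMA}. Arag\'on Artacho, Fleming, and Vuong~\cite[Theorem~3.1]{AFV}
use such a bound for the difference-of-convex (DC) algorithm~\cite{PL} with
smooth components. Theirs is the closest earlier argument to ours. It treats
exact steps and power-type desingularizing functions, and it retains the trapping
induction.

Inexact steps destroy monotonicity and have required a further layer of argument.
Sun, Jiang, Cheng, and Zhu~\cite{SJCZ} store the remaining error in an extra
variable and run the KL analysis on $\R^{n+1}$. The scaled method is handled
in~\cite{PP} by noting that their proof extends beyond its semialgebraic
hypothesis. Xu, Li, and Pong~\cite{XLP} show that this lifting preserves the KL
property. Mordukhovich and P\'erez-Aros~\cite{MP} instead split the indices
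according to whether the objective gap or the remaining error dominates. Most of
these frameworks also cover nonsmooth objectives, which do not arise for LPNs.

\subsection{Contributions}
\paragraph{Finite length by one integration.}
In Proposition~\ref{prop:length}, we group the steps by size. The KL inequality
is applied only at the \emph{first} nearby step below each threshold, so the
later iterates need not be located at all. There is no trapping induction,
uniformized KL inequality, recursion, or lifted objective. Zero and negative gaps
need no separate argument, and errors add one term to one inequality. The
integration is the classical layer-cake device~\cite[Theorem~1.13]{LL}. We have
not seen it used for this purpose.

\paragraph{One argument for three algorithms.}
Standard, averaged, and scaled LPN-PGD are all DC iterations, so each is covered
in a few lines (Theorem~\ref{thm:main}, Corollary~\ref{cor:avg}, and
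Theorem~\ref{thm:scaled}). The DC reading of PGD is well known. These proofs use
only elementary convexity, compactness, and Tonelli's theorem.

\paragraph{A weaker tolerance condition.}
The tolerances $C(k+1)^{-p}$ with $p>3/2$ in~\cite{PP} may be replaced by any
non-increasing summable sequence. Polynomial decay with $p>1$ is already treated
in~\cite[Theorem~1]{SJCZ} and~\cite[Theorem~3.1]{XLP}. Our condition also admits
decay like $1/(k\log^2k)$.

\section{Preliminaries}\label{sec:prelim}
We work in Euclidean space and write $\partial$ for the convex subdifferential. A
function is \emph{$b$-smooth} if its gradient is $b$-Lipschitz. The convex
conjugate and the Moreau envelope are
\[
  \Psi^*(x)\coloneqq\sup_w\{\langle x,w\rangle-\Psi(w)\},\qquad
  M_\tau\varphi(x)\coloneqq\inf_z\Big\{\varphi(z)+\frac1{2\tau}\|z-x\|^2\Big\}.
\]
We first recall a textbook fact~\cite[Theorems~4.20 and~5.26]{Beck}, with its
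proof.

\begin{lemma}\label{lem:conj}
If $\Psi:\R^n\to\R$ is $\alpha$-strongly convex, then $\Psi^*$ is convex and
$1/\alpha$-smooth, and $\nabla\Psi^*(x)=w$ if and only if $x\in\partial\Psi(w)$.
\end{lemma}
\begin{proof}
As a supremum of affine functions, $\Psi^*$ is convex. At $x$, the supremum is
attained at a unique $w$, characterized by $x\in\partial\Psi(w)$. Let $w'$
correspond to $x'$. Strong convexity gives
$\alpha\|w'-w\|^2\le\langle x'-x,w'-w\rangle$, so $\|w'-w\|\le\|x'-x\|/\alpha$.
Testing each supremum at the other maximizer gives
\[
  \langle w,x'-x\rangle\le\Psi^*(x')-\Psi^*(x)\le\langle w',x'-x\rangle .
\]
Hence $\Psi^*$ is differentiable at $x$ with gradient $w$.
\end{proof}

Next come the two usual estimates for a DC step (compare
\cite[(6) and (19)]{AFV}), with the residual kept.

\begin{lemma}\label{lem:dc}
Let $F=g-h$, where $g$ is convex and $b$-smooth and $h$ is differentiable and
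$\mu$-strongly convex. If $\|\nabla g(x')-\nabla h(x)\|\le\varepsilon$ and
$d\coloneqq\|x'-x\|$, then
\[
  F(x)-F(x')\ge\frac\mu2d^2-\varepsilon d,\qquad
  \|\nabla F(x)\|\le bd+\varepsilon .
\]
\end{lemma}
\begin{proof}
For the first bound, add $g(x)-g(x')\ge\langle\nabla g(x'),x-x'\rangle$ to
$h(x')-h(x)\ge\langle\nabla h(x),x'-x\rangle+\frac\mu2d^2$. For the second, write
$\nabla F(x)=(\nabla g(x)-\nabla g(x'))+(\nabla g(x')-\nabla h(x))$.
\end{proof}

\begin{definition}[The KL Property]\label{def:KL}
A $C^1$ function $F:\R^n\to\R$ is \emph{KL} if for every $\bar x$ there are a
neighborhood $U$ of $\bar x$, a number $\rho\in(0,\infty)$, and a continuous
concave function $\chi:[0,\rho]\to\R$ with the following properties:
$\chi(0)=0$, $\chi$ is $C^1$ with $\chi'>0$ on $(0,\rho)$, and
\begin{equation}\label{eq:KL}\tag{KL}
  \chi'\big(F(x)-F(\bar x)\big)\,\|\nabla F(x)\|\ge1
  \quad\text{whenever $x\in U$ and $0<F(x)-F(\bar x)<\rho$.}
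\end{equation}
\end{definition}
The \emph{desingularizing function} $\chi$ is often defined only on $[0,\rho)$,
with $\rho\le\infty$. Shrinking $\rho$ shows that the two definitions agree.

\section{Learned Proximal Networks (LPNs)}\label{sec:lpn}
An input convex neural network (ICNN)~\cite{AXK} computes a scalar $\psi(x)=z_K$
from $z_0=0$ and $z_{i+1}=\sigma(W_iz_i+H_ix+b_i)$, where each $W_i$ has
nonnegative entries. As in~\cite{PP}, the activation $\sigma$ is convex,
non-decreasing, and Lipschitz. By induction on the layers, every coordinate of
every $z_i$ is a convex Lipschitz function of $x$. We need nothing else about the
architecture, so we adopt a slightly wider definition.

\begin{definition}[Learned Proximal Network]\label{def:lpn}
Let $\psi:\R^n\to\R$ be convex and Lipschitz, and let $0<\alpha<1$. An \emph{LPN}
with \emph{potential} $\Psi\coloneqq\psi+\frac\alpha2\|\cdot\|^2$ is any map
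$D:\R^n\to\R^n$ with $D(w)\in\partial\Psi(w)$ for all $w$. Its \emph{implicit
regularizer} is $\varphi\coloneqq\Psi^*-\frac12\|\cdot\|^2$.
\end{definition}

\begin{remark}[Regularity]\label{rem:reg}
By Lemma~\ref{lem:conj}, $\varphi$ is $C^1$ and
\begin{equation}\label{eq:inverse}
  \nabla\Psi^*(D(w))=w\qquad\text{for all }w.
\end{equation}
This says that $D(w)$ minimizes the convex function
$\varphi+\frac12\|\cdot-w\|^2$, which is the proximal property. Testing the
supremum defining $\Psi^*(x)$ at $w=x$ gives
$\varphi(x)\ge\frac{1-\alpha}2\|x\|^2-\psi(x)$. Since $\psi$ is Lipschitz,
$\varphi$ is coercive.
\end{remark}

As in~\cite{PP}, the KL property is a hypothesis in the convergence theorems. The
next result shows that it holds for ReLU, Huberized ReLU, and softplus networks
with least-squares fidelity, among others. It is proved in Section~\ref{sec:KL}
and is not used in Section~\ref{sec:conv}.

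\begin{proposition}[KL property of LPN objectives]\label{prop:KL}
Let $\psi$ be an ICNN and let $\fid$ be $C^1$. Suppose that $\sigma$ and $\fid$
arise by finitely many sums, products, and compositions from polynomials, $\exp$,
$\log$, $|\cdot|$, $\max$, $\min$, and restricted analytic functions. For
$\eta,\gamma>0$ and $0<\lambda<1$, the functions $F=\eta\,\fid+\gamma\varphi$,
$(x,t)\mapsto F(x)+\frac12t^2$, and $\eta\,\fid+\lambda M_{1-\lambda}\varphi$
are KL.
\end{proposition}

\section{Convergence Analysis of LPN Algorithms}\label{sec:conv}
We begin with the argument shared by all three algorithms. Fix a non-increasing
summable sequence of \emph{tolerances} $\varepsilon_k\ge0$. For standard and
averaged LPN-PGD they are zero, and a reader interested in those cases may delete
every term that contains them. Given points $\{x_k\}_{k\ge0}$, put
$s_k\coloneqq\|x_{k+1}-x_k\|+\varepsilon_k$. We use two conditions, each required
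for all $k$, with constants $a,b>0$ and $c\ge0$:
\begin{enumerate}[label=\normalfont(S\arabic*),leftmargin=4em]
\item\label{S1} (Decrease) $\;a s_k^2\le F(x_k)-F(x_{k+1})+c\,\varepsilon_k^2$.
\item\label{S2} (Gradient Bound) $\;\|\nabla F(x_k)\|\le b s_k$.
\end{enumerate}

\begin{proposition}\label{prop:length}
Let $F:\R^n\to\R$ be $C^1$ and coercive, and assume \ref{S1} and \ref{S2}. Then:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $F(x_k)$ converges.
\item $\sum_k\|x_{k+1}-x_k\|^2<\infty$.
\item If $F$ is KL, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a
critical point of $F$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \ref{S1}, $F(x_k)+c\sum_{j\ge k}\varepsilon_j^2$ is non-increasing. Since $F$
is continuous and coercive, $\{x_k\}$ is bounded and $F(x_k)$ has a finite limit
$F^*$. Put $\Delta_k\coloneqq F(x_k)-F^*$. Summing \ref{S1} gives
\begin{equation}\label{eq:tail}
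  a\sum_{j\ge k}s_j^2\le\Delta_k+c\sum_{j\ge k}\varepsilon_j^2 .
\end{equation}
This proves (i) and (ii).

For (iii), suppose that $\sum_ks_k=\infty$. Then some point $\bar x$ satisfies
$\sum_{k:\,x_k\in U}s_k=\infty$ for each of its neighborhoods $U$. Otherwise, by
compactness, finitely many open sets with finite sums would cover the sequence.
This $\bar x$ is a cluster point, so $F(\bar x)=F^*$. Take $U,\rho,\chi$ from
Definition~\ref{def:KL} at $\bar x$, and let
$I\coloneqq\{j: x_j\in U,\ \Delta_j<\rho\}$. Since $\Delta_j\to0$, we still have
$\sum_{j\in I}s_j=\infty$.

We claim that for every $u>0$,
\begin{equation}\label{eq:layer}
  a\sum_{j\in I}s_j^2\,\ind{us_j\le1}
  \;\le\;\int_0^\rho\ind{u\le b\chi'(t)}\,dt
  \;+\;c\sum_{j\ge0}\varepsilon_j^2\,\ind{u\varepsilon_j\le1}.
\end{equation}
If the left side is nonzero, let $k$ be the first index in $I$ with $us_k\le1$,
and compare with \eqref{eq:tail} term by term. The left side is at most
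$a\sum_{j\ge k}s_j^2$. For every $t$ with $0<t<\Delta_k$, the inequality
\eqref{eq:KL}, condition \ref{S2}, and concavity give
\[
  u\le u\,\chi'(\Delta_k)\|\nabla F(x_k)\|\le b\chi'(\Delta_k)\le b\chi'(t),
\]
so the integral is at least $\max\{\Delta_k,0\}$. Every $j\ge k$ has
$u\varepsilon_j\le u\varepsilon_k\le us_k\le1$, so the last sum is at least
$\sum_{j\ge k}\varepsilon_j^2$. This proves \eqref{eq:layer}.

Now integrate \eqref{eq:layer} over $u\in(0,\infty)$. Since
$\int_0^\infty r^2\,\ind{ur\le1}\,du=r$ for every $r\ge0$, Tonelli's theorem
gives
\[
  a\sum_{j\in I}s_j\le b\chi(\rho)+c\sum_{j\ge0}\varepsilon_j<\infty,
\]
a contradiction. Hence $\sum_ks_k<\infty$, so $\{x_k\}$ converges. Its limit is
critical by \ref{S2}.
\end{proof}

For the rest of this section, $D$ is an LPN as in Definition~\ref{def:lpn},
$\fid$ is $L$-smooth and bounded below, $\eta>0$ satisfies $\eta L<1$, and $x_0$
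is arbitrary. We do not assume that $\fid$ is convex. Put
\[
  h\coloneqq\tfrac12\|\cdot\|^2-\eta\,\fid,\qquad \mu\coloneqq1-\eta L\in(0,1].
\]
Then $h$ is $\mu$-strongly convex, and $\nabla h(x)=x-\eta\nabla\fid(x)$ is the
gradient step. By Remark~\ref{rem:reg}, $\eta\,\fid+\gamma\varphi$ is $C^1$ and
coercive for every $\gamma>0$.

\subsection{Standard LPN-Proximal Gradient Descent}
We can now prove the main theorem, which is \cite[Proposition~4.4]{PP}.

\begin{theorem}[Convergence of LPN-PGD]\label{thm:main}
Let $x_{k+1}\coloneqq D(x_k-\eta\nabla\fid(x_k))$ and
$F\coloneqq\eta\,\fid+\varphi$. Then:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $F(x_k)$ is non-increasing and has a finite limit.
\item $\sum_k\|x_{k+1}-x_k\|^2<\infty$.
\item If $F$ is KL, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a
critical point of $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
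We have $F=\Psi^*-h$, and $\nabla\Psi^*(x_{k+1})=\nabla h(x_k)$ by
\eqref{eq:inverse}. Lemmas~\ref{lem:conj} and~\ref{lem:dc} give \ref{S1} and
\ref{S2} with $\varepsilon_k=0$, $a=\mu/2$, and $b=1/\alpha$. In particular,
$F(x_k)$ is non-increasing. Apply Proposition~\ref{prop:length}.
\end{proof}

\subsection{Denoiser Averaging}
Pritchard and Parhi observed that averaging an LPN with the identity produces
another LPN, and they identified its regularizer. Theorem~\ref{thm:main}
therefore yields \cite[Corollary~4.6]{PP}.

\begin{corollary}\label{cor:avg}
For $0<\lambda<1$, the map $D_\lambda(w)\coloneqq(1-\lambda)w+\lambda D(w)$ is an
LPN with implicit regularizer $\varphi_\lambda=\lambda M_{1-\lambda}\varphi$.
Hence Theorem~\ref{thm:main} holds with $D_\lambda$ in place of $D$ and
$F=\eta\,\fid+\lambda M_{1-\lambda}\varphi$.
\end{corollary}
\begin{proof}
The map $D_\lambda$ selects subgradients of
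$\Psi_\lambda\coloneqq\lambda\Psi+\frac{1-\lambda}2\|\cdot\|^2$. This is the
potential in Definition~\ref{def:lpn} with $(\psi,\alpha)$ replaced by
$(\lambda\psi,\,1-\lambda+\lambda\alpha)$.

To compute $\varphi_\lambda(x)$, let $w\coloneqq\nabla\Psi_\lambda^*(x)$, so that
$x=(1-\lambda)w+\lambda z$ for some $z\in\partial\Psi(w)$. The suprema defining
$\Psi^*(z)$ and $\Psi_\lambda^*(x)$ are both attained at $w$. With
$q\coloneqq\frac12\|w\|^2-\Psi(w)$, this gives
\[
  \varphi(z)=q-\tfrac12\|z-w\|^2,\qquad
  \varphi_\lambda(x)=\lambda q-\tfrac{\lambda^2}2\|z-w\|^2 .
\]
The function $\varphi+\frac1{2(1-\lambda)}\|\cdot-x\|^2$ is convex. Its gradient
vanishes at $z$, because $\nabla\varphi(z)=w-z$ and $x-z=(1-\lambda)(w-z)$. Thus
$M_{1-\lambda}\varphi(x)=\varphi(z)+\frac{1-\lambda}2\|z-w\|^2
=\varphi_\lambda(x)/\lambda$.
\end{proof}

\subsection{Regularizer Scaling via Inexact PGD}
Fix $0<\gamma\le1$. The scaled method of~\cite{PP} chooses an input $w_{k+1}$ for
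the LPN such that
\begin{equation}\label{eq:scaled}
  x_{k+1}=D(w_{k+1}),\qquad
  \big\|\gamma w_{k+1}+(1-\gamma)x_{k+1}-\big(x_k-\eta\nabla\fid(x_k)\big)\big\|
  \le\varepsilon_k .
\end{equation}
Such an input exists when $\psi$ is differentiable, as is assumed there. Indeed,
the vector inside the norm is then the gradient at $w_{k+1}$ of the strongly
convex function
$\frac\gamma2\|\cdot\|^2+(1-\gamma)\Psi-\langle\nabla h(x_k),\cdot\rangle$, and
it vanishes at the minimizer.

\begin{theorem}[Convergence of Inexact Scaled LPN-PGD]\label{thm:scaled}
Let $\{x_k\}$ satisfy \eqref{eq:scaled}, with $\{\varepsilon_k\}$ non-increasing
and summable. Then conclusions {\normalfont(i)--(iii)} of
Proposition~\ref{prop:length} hold for $F\coloneqq\eta\,\fid+\gamma\varphi$.
\end{theorem}
\begin{proof}
We have $F=g-h$, where $g\coloneqq\gamma\Psi^*+\frac{1-\gamma}2\|\cdot\|^2$ is
convex and $1/\alpha$-smooth. By \eqref{eq:inverse}, the inequality in
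\eqref{eq:scaled} reads $\|\nabla g(x_{k+1})-\nabla h(x_k)\|\le\varepsilon_k$.
Lemma~\ref{lem:dc}, with $d=s_k-\varepsilon_k$, gives \ref{S2} with $b=1/\alpha$.
Since $\mu\le1$, it also gives
\[
  F(x_k)-F(x_{k+1})
  \ge\frac\mu2(s_k-\varepsilon_k)^2-\varepsilon_k(s_k-\varepsilon_k)
  \ge\frac\mu2s_k^2-2\varepsilon_ks_k
  \ge\frac\mu4s_k^2-\frac4\mu\varepsilon_k^2,
\]
which is \ref{S1}. Apply Proposition~\ref{prop:length}.
\end{proof}

\begin{remark}[Comparison of hypotheses]
In \cite[Proposition~4.7]{PP}, the tolerances are $C(k+1)^{-p}$ with $p>3/2$, and
the KL hypothesis is placed on $\xi(x,t)=F(x)+\frac12t^2$. These tolerances are
non-increasing and summable. If $\xi$ is KL, then so is $F$, as one sees by
setting $t=0$ in \eqref{eq:KL} at $(\bar x,0)$. Theorem~\ref{thm:scaled}
therefore contains that result.
\end{remark}

\section{Conclusion and Future Work}
The LPN architecture makes each iteration a DC step with a smooth convex part.
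The two resulting estimates yield \eqref{eq:layer}, and one integration yields
finite length, with or without errors. The monotonicity of the tolerances enters
only in the last term of \eqref{eq:layer}. We do not know whether summability
alone suffices in Theorem~\ref{thm:scaled}.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}

\section{The KL Property of LPN Objectives}\label{sec:KL}
Call a set \emph{definable} if it is described by a first-order formula over
$\R$, with real parameters, in $+$, $\cdot$, $<$, $\exp$, and the restricted
analytic functions. A function is definable if its graph is. Sums, products,
compositions, derivatives, and finite-valued suprema and infima of definable
families are described by such formulas, and so are definable. This structure is
o-minimal~\cite{DMM}: its subsets of $\R$ are finite unions of points and
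intervals. We use two standard consequences~\cite[Section~4]{DM}.
\begin{itemize}
\item \emph{Monotonicity.} A definable function $(0,r)\to\R$ is $C^1$ and
monotone, possibly constant, on some interval $(0,r')$.
\item \emph{Choice.} If $S\subset(0,r)\times\R^n$ is definable and has a nonempty
fiber over every $t\in(0,r)$, then $S$ contains the graph of a definable map
$(0,r)\to\R^n$.
\end{itemize}
The next lemma is due to Kurdyka~\cite{Kur}, as is the idea of following a curve
of smallest gradients; see also~\cite{BDLM} and~\cite[Theorem~4.1]{LT}. We prove
it because the argument is brief for a $C^1$ function on a closed ball.

\begin{lemma}\label{lem:kurdyka}
Every definable $C^1$ function $F:\R^n\to\R$ is KL.
\end{lemma}
\begin{proof}
Fix $\bar x$, normalize $F(\bar x)=0$, and let $U$ be the closed unit ball about
$\bar x$. If $F\le0$ on $U$, then \eqref{eq:KL} is vacuous. Otherwise
$U\cap\{F=t\}$ is compact and nonempty for all small $t>0$. Choose definably a
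point $\theta(t)$ that minimizes $\|\nabla F\|$ on this set. For some $\rho>0$,
the coordinates of $\theta$ are $C^1$ and monotone on $(0,2\rho)$, and
$\|\theta'\|$ is monotone there. The coordinates are also bounded, so
$\int_0^\rho\|\theta'\|<\infty$. Differentiating $F(\theta(t))=t$ gives, for
$0<t\le\rho$,
\[
  1\le\|\theta'(t)\|\,\|\nabla F(\theta(t))\|\le\|\theta'(t)\|\,\|\nabla F(x)\|
  \qquad\text{for all }x\in U\cap\{F=t\}.
\]
Whichever way $\|\theta'\|$ is monotone, the function
$\omega(t)\coloneqq\max\{\|\theta'(t)\|,\|\theta'(\rho)\|\}$ is non-increasing on
$(0,\rho]$. It is also positive, continuous, and integrable. Hence
$\chi(s)\coloneqq\int_0^s\omega$ satisfies Definition~\ref{def:KL}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KL}]
The listed functions are definable, and hence so are $\fid$, $\sigma$, and
$\Psi$. Taking a supremum shows that $\varphi$ is definable, and taking an
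infimum shows that $M_{1-\lambda}\varphi$ is. Both are $C^1$, by
Remark~\ref{rem:reg} and the identity
$\lambda M_{1-\lambda}\varphi=\varphi_\lambda$ of Corollary~\ref{cor:avg}.
Lemma~\ref{lem:kurdyka} thus applies to all three objectives.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the
iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16
(2005), pp.~531--547.

\bibitem{AXK} B. Amos, L. Xu, and J. Z. Kolter, \emph{Input convex neural
networks}, in Proc. ICML, 2017.

\bibitem{AFV} F. J. Arag\'on Artacho, R. M. T. Fleming, and P. T. Vuong,
\emph{Accelerating the DC algorithm for smooth functions}, Math. Program., 169
(2018), pp.~95--118. Numbering as in arXiv:1507.07375.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of
descent methods for semi-algebraic and tame problems: proximal algorithms,
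forward--backward splitting, and regularized Gauss--Seidel methods}, Math.
Program., 137 (2013), pp.~91--129.

\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, and L. Mazet,
\emph{Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg,
convexity}, Trans. Amer. Math. Soc., 362 (2010), pp.~3319--3363.

\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating
linearized minimization for nonconvex and nonsmooth problems}, Math. Program.,
146 (2014), pp.~459--494.

\bibitem{DMM} L. van den Dries, A. Macintyre, and D. Marker, \emph{The elementary
theory of restricted analytic fields with exponentiation}, Ann. of Math., 140
(1994), pp.~183--205.

\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and
o-minimal structures}, Duke Math. J., 84 (1996), pp.~497--540.

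\bibitem{FBS} Z. Fang, S. Buchanan, and J. Sulam, \emph{What's in a prior?
Learned proximal networks for inverse problems}, in Proc. ICLR, 2024.

\bibitem{GN} R. Gribonval and M. Nikolova, \emph{A characterization of proximity
operators}, J. Math. Imaging Vision, 62 (2020), pp.~773--789.

\bibitem{Kur} K. Kurdyka, \emph{On gradients of functions definable in o-minimal
structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.

\bibitem{LT} A. S. Lewis and T. Tian, \emph{The complexity of first-order
optimization methods from a metric perspective}, arXiv:2305.03208, 2023.

\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., AMS, 2001.

\bibitem{MP} B. S. Mordukhovich and P. P\'erez-Aros, \emph{Inexact proximal
random reshuffling in nonconvex optimization}, arXiv:2611.15916, 2026.

\bibitem{PL} T. Pham Dinh and H. A. Le Thi, \emph{Convex analysis approach to
d.c.\ programming: theory, algorithms and applications}, Acta Math. Vietnam., 22
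(1997), pp.~289--355.

\bibitem{PP} H. Pritchard and R. Parhi, \emph{Plug-and-Play methods provably
converge even with improperly trained denoisers: convergence by architectural
design}, arXiv:2609.33087, 2026.

\bibitem{SJCZ} T. Sun, H. Jiang, L. Cheng, and W. Zhu, \emph{A convergence
framework for inexact nonconvex and nonsmooth algorithms and its applications to
several iterations}, arXiv:1709.04072, 2017.

\bibitem{VBW} S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg,
\emph{Plug-and-Play priors for model based reconstruction}, in Proc. IEEE
GlobalSIP, 2013, pp.~945--948.

\bibitem{XLP} J. Xu, G. Li, and T. K. Pong, \emph{Kurdyka--\L ojasiewicz-based
convergence analysis with approximate weakly convex subdifferentials: bundle,
quadratic penalty, and moving balls approximation methods}, arXiv:2610.26263,
2026.
\end{thebibliography}

\end{document}
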